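\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Random hierarchy makes the control of sparse networks local:
A dissection theorem for arbitrary topology and weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two basic questions in network control are whether driver nodes can be found from local information and whether they depend on the link weights. Leaf removal answers both until a core emerges, which in directed Erd\H{o}s--R\'enyi networks happens at mean degree $2e$. Here we show that a random hierarchy removes this obstruction. Take any network with $N$ nodes, mean degree at most $d$ ($d\ge1$) and arbitrary weights, rank its nodes uniformly at random, and keep the links that point downward. We prove that a rule which looks only to distance $\rho+1$ from each node yields a driver set whose expected size exceeds the minimum by $O(dN\log^2\!\rho/\rho)$. Only the weights of links on short cycles affect the rule. Hence, on locally tree-like topologies of any bounded mean degree, strong structural controllability costs $o(N)$ more driver nodes than structural controllability, in expectation. If the average number of paths from a node grows at most exponentially with their length, all but a small expected fraction of the nodes have a local certificate of their role in control. If the topology is also locally tree-like, the expected size of the core is $o(N)$. For the cascade model we obtain the limiting fractions of driver and redundant nodes explicitly.
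\end{abstract}

\maketitle

The number of inputs needed to control a linear network can be measured in three ways. Structural controllability theory assumes generic weights and reduces the problem to maximum matching~\cite{Lin,LSB}. Exact controllability theory takes the weights as given and uses eigenvalue multiplicities~\cite{Hautus,Yuan}. Strong structural controllability (SSC) asks for one driver set that works for all nonzero weights, and the smallest such set is hard to compute~\cite{Mayeda,Trefois}. Shen, Wang, Zhao and Lai~\cite{Shen} proposed to connect these theories by dissecting the network. Their first-order dissection is the leaf removal of Karp and Sipser~\cite{KS}. It finds driver nodes by local steps that ignore the weights, and they argued that local structure suffices to determine the role of every node and link.

Two difficulties stand in the way of this program. First, leaf removal stalls. In directed Erd\H{o}s--R\'enyi (ER) networks it leaves a macroscopic core once the mean total degree $\langle k\rangle$ exceeds $2e$, and the known criteria for a core concern random ensembles with a given degree distribution~\cite{Shen,Core}. Second, beyond that point the role of a node ceases to be local. The fraction of redundant nodes becomes bimodal~\cite{Jia}, as has been proved for the corresponding random matrix over $\mathbb F_2$~\cite{Parity}. Local methods do approximate the matching number~\cite{NO,BLS}, and local limits determine the normalized rank for a fixed finite set of complex weights at bounded degree~\cite{Jaikin}. These results neither classify the nodes nor give driver sets that work for unknown weights. Yet the three citation networks examined in Ref.~\cite{Shen} have mean degrees between $6.7$ and $8.6$, and their cores hold less than one percent of their links. Such networks are essentially ordered in time, which raises the question of what order alone can do.

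Here we prove that an order chosen at random, independently of the topology, makes control local on every sparse topology and for all weights. A rule of bounded range finds a driver set of nearly minimum size (Theorem~\ref{t1}). If short cycles are rare, the three theories agree up to a vanishing fraction of the nodes, however large the fixed mean degree (Theorem~\ref{t2}). If the number of paths grows at most exponentially, almost every node can be classified by a local certificate, and with few short cycles there is no macroscopic core (Theorem~\ref{t3}). We also treat short feedback links and a class of nonlinear dynamics, and we solve the cascade model (Theorem~\ref{t4}).

The closest phenomenon we know is threshold saturation in coding theory, where arranging a random code along a line lets leaf removal reach the optimal decoding threshold~\cite{KRU,Yedla,Kasai}. Those proofs analyze the density evolution of a random, locally tree-like ensemble, and the idea of shifting along the line appears there. In our setting the graph and its weights are arbitrary, so there is no density evolution to analyze. We use instead a conservation law for the influence of one node on another. The influence formula is Russo's~\cite{Russo}, the resulting boundary inequality is in the spirit of Simon's~\cite{Simon}, and our small random perturbation plays the role of a ghost field or of pinning~\cite{AB,Montanari}.\\

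\noindent{\bf\large Results}\\
\noindent{\bf Principle of local dissection.}
A \emph{backbone} is a matrix $W$ indexed by a set $V$ of $N$ nodes, where $W_{uv}\ne0$ is a potential link $v\to u$. Its graph $G$ joins distinct nodes $u,v$ if $W_{uv}$ or $W_{vu}$ is nonzero. Let $d\ge1$ be an upper bound on the mean degree of $G$, and let $B_\rho(u)$ be the ball of radius $\rho$ around $u$ in $G$. Give the nodes independent heights $t_v$, uniform on $[0,1]$. The \emph{hierarchical network} on $W$ keeps the links that point downward:
\begin{equation}
A_{uv}=W_{uv}\,\one\{t_v>t_u\}.
\end{equation}
If $W$ is symmetric, this orients every edge of $G$ according to a uniformly random ranking.

More generally, fix $w\ge0$ and a nonempty interval $I_{uv}\subseteq(-w,1]$ for every pair $(u,v)$. The matrix
\begin{equation}
A_{uv}=W_{uv}\,\one\{t_v-t_u\in I_{uv}\}
\end{equation}
is an \emph{ordered network with feedback range $w$}. Its links may climb by less than $w$. For $w>0$ it may have directed cycles, self-loops and undirected links. The hierarchical case is $w=0$ and $I_{uv}=(0,1]$.

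For real weights, a set $D$ is a \emph{driver set} if $\dot x=Ax$ becomes controllable when each node of $D$ receives its own input. By the Popov--Belevitch--Hautus test~\cite{Hautus}, this holds if and only if the rows of $A-\lambda I$ outside $D$ are linearly independent for every $\lambda\in\mathbb C$. The least number of inputs is $N_{\rm D}=\max_\lambda\,[N-\rank(A-\lambda I)]$~\cite{Yuan}. A hierarchical network is nilpotent. Its minimum driver sets are therefore the complements of the row bases of $A$, and $N_{\rm D}=N-\rank A$.

The local rule has one parameter, an integer $\rho\ge2$. Number the nodes in advance in any way. A \emph{hub} is a node of degree greater than $\rho$ in $G$. Let $B'_\rho(u)$ denote a ball in the graph left after deleting the hubs. A node $u$ is \emph{ordinary} if it is not a hub and $t_u\ge w$. An ordinary node $u$ \emph{passes} if some vector $x$ supported in $B'_\rho(u)$ satisfies
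\begin{equation}\label{rule}
(Ax)_u\ne0,\qquad (Ax)_r=0\ \text{ for every ordinary $r$ numbered before $u$}.
\end{equation}
Only the rows in $B'_{\rho+1}(u)$ enter this test, so its size is bounded in terms of $\rho$ alone. Let $D_\rho$ consist of all nodes other than the ordinary nodes that pass.

\begin{theorem}\label{t1}
There is an absolute constant $C$ with the following property. Put $\varepsilon_\rho=Cd\log^2\!\rho/\rho$. For every ordered network with feedback range $w$, on any backbone over any field, the rows of $A$ outside $D_\rho$ are linearly independent, and
\[
\E\bigl[\,|D_\rho|-(N-\rank A)\bigr]\le(2w+\varepsilon_\rho)N .
\]
In particular, in a hierarchical network with real weights, $D_\rho$ is a driver set and $\E[\,|D_\rho|-N_{\rm D}]\le\varepsilon_\rho N$.
\end{theorem}

The mechanism is easiest to see in the hierarchical case. Raise the height of one node from $0$ to $1$. At height $0$ it has no outgoing links, and at height $1$ it has no incoming links. Going from one end to the other can only help a distant node to satisfy Eq.~(\ref{rule}). The net effect accumulates at the moments when the moving node overtakes a neighbor, and these contributions are antisymmetric in the two nodes. They therefore form a flow on $G$, and their sum over a region reduces to a sum over its boundary. Deleting a small random set of columns makes the flow leak at every node. The influence of distant nodes then decays quickly enough to overcome any exponential growth of the balls (Supplementary Notes~1 and~2).\\

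\noindent{\bf Controllability, link significance and SSC.}
The \emph{bipartite graph} of a matrix has a vertex for each row, a vertex for each column, and an edge for each nonzero entry. Let $\nu$ be its matching number for $A$. The structural number of inputs is $\max(1,N-\nu)$~\cite{LSB}. A driver set is \emph{SSC} if it remains a driver set for all nonzero real weights on the links of $A$. Let $N_{\rm D}^{\rm ssc}$ be the least size of such a set. For all nonzero weights,
\begin{equation}\label{chain}
N-\nu\ \le\ N_{\rm D}\ \le\ N_{\rm D}^{\rm ssc}.
\end{equation}
In Ref.~\cite{Shen}, SSC means that $N_{\rm D}$ does not depend on the weights. A bound on the gap between the two ends of Eq.~(\ref{chain}) controls that dependence as well.

\begin{theorem}\label{t2}
Consider an ordered network with real weights that is hierarchical or satisfies $W_{uv}W_{vu}=0$ for all $u,v$. Call a cycle of $G$ short if its length is at most $2\rho+3$, and let $\tau$ be the least number of nodes that meet all short cycles. Then:

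{\rm(a)} $D_\rho$ does not depend on the nonzero weights of the links that lie on no short cycle;

{\rm(b)} $\E\bigl[N_{\rm D}^{\rm ssc}-(N-\nu)\bigr]\le(4w+2\varepsilon_\rho)N+2\tau$.
\end{theorem}

For a hierarchical network on a backbone of girth $g\ge8$, the expected gap is thus $O(dN\log^2\!g/g)$. Call a sequence of backbones \emph{locally tree-like} if, for every fixed $R$, only $o(N)$ of the balls $B_R(u)$ contain a cycle. For hierarchical networks on such backbones with bounded mean degree, the expected gap is $o(N)$. No other condition on the degrees is needed.

As usual for SSC, the driver sets come with a triangular structure~\cite{HS,Trefois}. This carries the result over to some nonlinear systems, a direction raised in Ref.~\cite{Shen}.

\begin{corollary}
Let $D$ be an SSC driver set of a hierarchical network. Suppose that each node updates in discrete time by $x_u\leftarrow f_u(x)$, with a free additive input if $u\in D$. Suppose that $f_u$ depends only on the nodes that link to $u$, and maps $\mathbb R$ onto $\mathbb R$ as a function of each of them when the others are fixed. Then every state can be steered to every other state in $N$ steps.
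\end{corollary}

Both statements are proved in Supplementary Note~3.\\

\noindent{\bf Nodal significance.}
A node is \emph{critical}, \emph{intermittent} or \emph{redundant} if it belongs to all, some but not all, or none of the minimum driver sets~\cite{Jia}. In a hierarchical network the critical nodes are those without incoming links. For every node $v$, exactly one of the systems
\begin{equation}\label{cert}
Ax=e_v\qquad\text{or}\qquad yA=0,\ \ y_v\ne0
\end{equation}
has a solution, where $e_v$ is the unit vector at $v$. The first is solvable precisely when $v$ is redundant. We call a solution a \emph{certificate} for $v$. A certificate supported in $B_R(v)$ stays valid however the network is changed outside $B_{R+1}(v)$.

Leaf removal acts on the bipartite graph of $A$. It repeatedly deletes a vertex of degree one together with its neighbor, and it discards isolated vertices. What remains is the \emph{core}.

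We say that $G$ has \emph{growth} $\Delta\ge1$ if, for every $k\ge1$, it has at most $N\Delta^k$ paths $(v_0,\dots,v_k)$ of distinct nodes. The backbone may also be random and independent of the heights. In that case we require the growth bound and local tree-likeness only in expectation. Graphs of maximum degree $\Delta$ have growth $\Delta$, and ER graphs of mean degree $c$ have growth $\max(c,1)$.

\begin{theorem}\label{t3}
Consider hierarchical networks on backbones of growth $\Delta$, over any field.

{\rm(a)} For every $\delta>0$ there is a radius $R$, depending only on $\Delta$ and $\delta$, such that the expected number of nodes $v$ with no certificate supported in $B_R(v)$ is at most $\delta N$.

{\rm(b)} If the backbones are also locally tree-like, the expected numbers of vertices and links in the core are $o(N)$.
\end{theorem}

Part (a) allows any number of short cycles and any algebraic relations among the weights. Part (b) applies even to regular backbones of large girth, which have no leaves before they are oriented. The proof combines the decay of influence with a sum rule, obtained by rotating all heights once around a circle (Supplementary Note~4).\\

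\noindent{\bf Application to the cascade model.}
Orienting the ER graph $G(N,c/N)$ by a random ranking gives the Barak--Erd\H{o}s graph, which is also the cascade model of food webs~\cite{BE,CN}. Here $c=\langle k\rangle$. Orienting the same edges independently produces a macroscopic core for $c>2e$~\cite{Shen,Core}. By Theorem~\ref{t3}, the ranking produces none for any fixed $c$.

\begin{theorem}\label{t4}
Fix $c>0$, and for $z>0$ let $s(z)$ be the unique root in $(0,1)$ of $s=e^{-z(1+s)/2}$. In the cascade model with any nonzero real weights, the expectations of $(N-\nu)/N$, $N_{\rm D}/N$ and $N_{\rm D}^{\rm ssc}/N$ all converge to
\[
n_{\rm D}=\frac1c\int_0^c s(z)\,dz .
\]
The expected fractions of redundant and critical nodes converge to
\[
n_{\rm r}=\frac{1-s(c)}2,\qquad n_{\rm c}=\frac{1-e^{-c}}c .
\]
As $c\to\infty$, $n_{\rm D}\sim\pi^2/(6c)$ and $n_{\rm r}\to1/2$.
\end{theorem}

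These functions are analytic for all $c>0$, so neither the driver fraction nor the classification has a phase transition (Supplementary Note~5).\\

\noindent{\bf\large Discussion}\\
For sparse networks with a random hierarchy, the picture proposed in Ref.~\cite{Shen} holds at every density, up to a small fraction of the nodes. Bounded neighborhoods determine a nearly minimum driver set, and only the weights on short cycles enter. Under the growth condition, bounded neighborhoods also determine the category of almost every node.

Acyclicity alone does not suffice. If one side of a regular bipartite graph of degree three is ranked above the other, no leaf appears and every link belongs to the core. Our theorems therefore give a mechanism for small cores, but do not show that it operates in a particular data set, where rank and topology are usually correlated. For networks with feedback and arbitrary short cycles, Theorem~\ref{t1} treats one matrix $A-\lambda I$ at a time and does not by itself give a driver set.

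Three questions remain open. First, which correlations between rank and topology preserve locality? Growing networks are the natural test case. Second, we do not know the optimal dependence of Theorem~\ref{t1} on $\rho$ and $d$. Third, a core may return in the cascade model when $c$ grows with $N$, and we have not located that threshold.\\

\noindent{\bf\large Supplementary Note 1: Decay of influence}\\
We may assume that $w<1/2$ and that $\rho$ exceeds a large absolute constant, since otherwise Theorem~\ref{t1} is trivial for a suitable $C$. Put
\[
K=\frac{\rho}{45\log\rho}\ge1,\qquad \Lambda=\rho^2 .
\]
Write $e(B)$ for the number of edges of $G$ inside a set $B$.

\emph{Trimming.} Define
\[
M_{rv}=A_{rv}\,\one\{t_r\ge w\}\,\one\{t_v\le1-w\}.
\]
Thus $M=A$ if $w=0$. Since $A_{rv}=0$ whenever $t_v\le t_r-w$,
\begin{equation}\label{ends}
\text{column $v$ of $M$ vanishes if $t_v=0$, and row $v$ vanishes if $t_v=1$.}
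\end{equation}

\emph{Random deletion of columns.} For adjacent nodes $v,z$, let $\Gamma_{vz}$ consist of the endpoints of $I_{zv}$ and the negatives of the endpoints of $I_{vz}$. It has at most four elements, and $\Gamma_{zv}=-\Gamma_{vz}$. The entries $A_{zv}$ and $A_{vz}$ change only when $t_v-t_z$ crosses $\Gamma_{vz}$. With $\|\cdot\|$ the distance to the nearest integer, put
\[
g_v=\min_{z\sim v,\ \gamma\in\Gamma_{vz}}\|t_v-t_z-\gamma\|,\qquad h_v=\Lambda e^{-Kg_v},
\]
where $g_v=1/2$ for an isolated node. Let $\xi_v$ be independent exponential variables of mean one, independent of the heights. Call $v$ \emph{active} if $\xi_v>h_v(1+t_v)$, and let $S$ be the set of active nodes.

An inactive node satisfies $\xi_v\le2h_v$, that is, $g_v\le K^{-1}\log(2\Lambda/\xi_v)$. For $s\ge0$ we have $\Prob(g_v\le s)\le(8\deg v+2)s$. Also
\[
\E\log_+(2\Lambda/\xi_v)\le\int_0^\infty\min(1,2\Lambda e^{-s})\,ds=1+\log2\Lambda .
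\]
Hence
\begin{equation}\label{cost}
\sum_v\Prob(\xi_v\le2h_v)\le\frac{10dN(1+\log2\Lambda)}K=O\!\left(\frac{dN\log^2\!\rho}{\rho}\right).
\end{equation}

\emph{Tests.} A \emph{test at $u$} consists of a fixed value of $t_u\in[0,1]$, a fixed set $Q\subseteq V$, and one of the two linear forms $\varphi(x)=(Mx)_u$ and $\varphi(x)=x_u$. The other heights remain independent and uniform. A \emph{witness} is a vector $x$ with $\varphi(x)\ne0$ and $(Mx)_r=0$ for all $r\in Q$.

\begin{lemma}\label{screen}
For every test at $u$,
\[
\Prob(\text{some witness is supported in }S)\le\Prob(\text{some witness is supported in }B_\rho(u))+\zeta_u,
\]
where
\[
\zeta_u=K^2e^{-\rho/(9K)}\,|B_2(u)|+9Ke^{-\Lambda}\,e(B_{\rho+2}(u)).
\]
\end{lemma}

\begin{proof}
We allow stronger deletion. Given constants $\mu_v\ge1$, let the nodes be active independently given the heights $t$, with probabilities
\[
p_v=\exp[-\mu_vh_v(1+t_v)].
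\]
The lemma concerns the case $\mu_v\equiv1$.

Let $H(t,S)$ indicate that some witness is supported in $S$. It is increasing in $S$. Put $\Phi(t)=\E[H(t,S)\mid t]$. This is a multi-affine function of the $p_v$, with coefficients that are piecewise constant in $t$. Define
\[
q_v=p_v\frac{\partial\Phi}{\partial p_v},\qquad \kappa_v=\E[\mu_vh_vq_v].
\]
Monotonicity gives $0\le q_v\le p_v$, and so $0\le\kappa_v\le1/e$. Let $O_j=V\setminus B_j(u)$ and $T_j=\sum_{v\in O_j}\kappa_v$.

\emph{Step 1: moving one node.} Let $v\in O_1$. The form $\varphi$ involves neither $x_v$ nor $t_v$. Fix generic values of the other free heights and regard $\Phi$ as a piecewise Lipschitz function of $t_v$.

We claim that $\Phi|_{t_v=1}\ge\Phi|_{t_v=0}$. Take a witness at $t_v=0$ and set $x_v=0$. By Eq.~(\ref{ends}) it remains a witness. Now move $t_v$ to $1$. Column $v$ is irrelevant and row $v$ becomes zero, so the vector is still a witness, whether or not $v$ is active. The probabilities $p_z$ for $z\ne v$ are the same at $t_v=0$ and $t_v=1$, because $g_z$ is periodic. This proves the claim.

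As $t_v$ increases through $w$, a row is switched on. As it increases through $1-w$, a column is switched off. Neither change can increase $H$, so the corresponding jumps of $\Phi$ are nonpositive. All other jumps occur at $t_v=t_z+\gamma$, with $z\sim v$ and $\gamma\in\Gamma_{vz}$. Let $J(v,z,\gamma)$ be such a jump, integrated over the other free heights, and counted as zero when $t_z+\gamma\notin(0,1)$. Integrating in $t_v$ gives
\begin{equation}\label{one}
0\le\E[\partial_v\Phi]+\sum_{z\sim v}\ \sum_{\gamma\in\Gamma_{vz}}J(v,z,\gamma),
\end{equation}
where $\partial_v$ is the almost everywhere derivative in $t_v$.

If $v,z\in O_1$, then $J(v,z,\gamma)$ and $J(z,v,-\gamma)$ integrate the jump across the same hyperplane, with the same measure and in opposite directions. Hence
\[
J(v,z,\gamma)=-J(z,v,-\gamma).
\]
On this hyperplane $g_v=g_z=0$, so $p_v,p_z\le e^{-\Lambda}$. Only columns $v$ and $z$ change across it, so $H$ does not change if both nodes are inactive. Therefore $|J(v,z,\gamma)|\le2e^{-\Lambda}$ for all $v\in O_1$ and $z\sim v$.

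\emph{Step 2: summing over a region.} The chain rule gives
\begin{equation}\label{deriv}
\partial_v\Phi=\sum_zq_z\,\partial_v\log p_z=-\mu_vh_vq_v+K\sum_z\mu_zh_z(1+t_z)\,q_z\,\partial_vg_z .
\end{equation}
Near almost every point, $g_z$ is constant or equals $\pm(t_z-t_{z'})$ plus a constant for one neighbor $z'$. Thus $\sum_{v\in O_j}\partial_vg_z$ has absolute value at most one, and it vanishes unless exactly one of $z,z'$ lies in $O_j$. In that case $z$ is at distance $j$ or $j+1$ from $u$.

Sum Eq.~(\ref{one}) over $v\in O_j$, for $j\ge1$. The jumps on edges inside $O_j$ cancel. If $m_j$ is the number of edges between distances $j$ and $j+1$ from $u$, Eq.~(\ref{deriv}) yields
\begin{equation}\label{flux}
T_j\le2K\,(T_{j-1}-T_{j+1})+8e^{-\Lambda}m_j .
\end{equation}
Since $\kappa_v\le1/e$, the case $j=1$ gives $T_1\le K|B_2(u)|+8e^{-\Lambda}m_1$. Since $T_{j+1}\le T_j$, Eq.~(\ref{flux}) also gives
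\[
T_{j+1}\le\frac{2K}{2K+1}\,T_{j-1}+8e^{-\Lambda}m_j .
\]
Iterate this over even $j<\rho$. There are $\lfloor(\rho-1)/2\rfloor\ge\rho/3$ steps, and $2K/(2K+1)\le e^{-1/(3K)}$. For all choices of $\mu_v\ge1$ we obtain
\begin{equation}\label{decay}
T_\rho\le Ke^{-\rho/(9K)}|B_2(u)|+8e^{-\Lambda}e(B_\rho(u)).
\end{equation}

\emph{Step 3: deleting the exterior.} Set $\mu_v=e^\sigma$ on $O_\rho$ and $\mu_v=1$ elsewhere. Then
\[
\frac{d}{d\sigma}\E\Phi=-\sum_{v\in O_\rho}\E[\mu_vh_v(1+t_v)q_v]\ge-2T_\rho .
\]
As $\sigma$ goes from $0$ to $K/2$, the value of $\E\Phi$ therefore drops by at most $K$ times the right side of Eq.~(\ref{decay}).

At $\sigma=K/2$ we have $\mu_vh_v\ge\Lambda$ on $O_\rho$, because $g_v\le1/2$. Except with probability at most $e^{-\Lambda}e(B_{\rho+2}(u))$, all nodes at distance $\rho+1$ or $\rho+2$ from $u$ are then inactive. On that event, a witness supported in $S$ splits as $x'+x''$, with $x'$ supported in $B_\rho(u)$ and $x''$ in $O_{\rho+2}$. The vectors $Mx'$ and $Mx''$ have disjoint supports, and $\varphi(x'')=0$. So $x'$ is a witness. Adding the errors proves the lemma.
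\end{proof}

Suppose now that $G$ has growth $\rho$. Then $\sum_u|B_2(u)|\le3N\rho^2$. Every edge inside $B_{\rho+2}(u)$ is the last edge of a path from $u$ with at most $\rho+3$ edges, so $\sum_ue(B_{\rho+2}(u))\le2N\rho^{\rho+3}$. Since $e^{-\rho/(9K)}=\rho^{-5}$,
\begin{equation}\label{zeta}
\sum_u\zeta_u\le\frac{3N}\rho+18N\rho^{\rho+4}e^{-\rho^2}\le\frac{4N}\rho .
\end{equation}
The bounds in Eqs.~(\ref{cost}) and~(\ref{zeta}) are linear in the path counts. They therefore hold in expectation for random backbones.\\

\noindent{\bf\large Supplementary Note 2: Proof of Theorem~\ref{t1}}\\
Suppose that a nontrivial combination of the rows outside $D_\rho$ vanishes. Let $u$ be the last node in the numbering with a nonzero coefficient. Applying the combination to the vector $x$ of Eq.~(\ref{rule}) for $u$ gives a contradiction. So these rows are independent.

Delete the rows and columns of the hubs, of which there are at most $dN/\rho$. The remaining backbone has growth $\rho$. Its number of nodes and its sum of degrees are both at most $dN$, so Eqs.~(\ref{cost}) and~(\ref{zeta}) apply to it. Let $M$ and $S$ refer to this smaller network. At each remaining node $u$, use the test with $\varphi(x)=(Mx)_u$ and with $Q$ the remaining nodes numbered before $u$. We average Lemma~\ref{screen} over $t_u$.

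Let $M_S$ be the submatrix formed by the active columns. The test at $u$ has a witness supported in $S$ exactly when row $u$ of $M_S$ is not a combination of the earlier rows. The number of such nodes $u$ is $\rank M_S$. Deleting a row or column lowers the rank by at most one, so
\[
\E\rank M_S\ge\E\rank A-\frac{2dN}\rho-2wN-\sum_v\Prob(\xi_v\le2h_v).
\]

If the test has a witness supported in $B'_\rho(u)$, then row $u$ of $M$ is nonzero, so $u$ is ordinary. Setting to zero the coordinates of the witness with $t_v>1-w$ gives a solution of Eq.~(\ref{rule}). Hence $u\notin D_\rho$. By Lemma~\ref{screen},
\[
\E[N-|D_\rho|]\ge\E\rank M_S-\sum_u\zeta_u .
\]
Equations~(\ref{cost}) and~(\ref{zeta}) complete the proof.\hfill$\square$\\

\noindent{\bf\large Supplementary Note 3: Proof of Theorem~\ref{t2} and its corollary}\\
Multiplying rows and columns by nonzero scalars does not affect the solvability of Eq.~(\ref{rule}) or of the systems in Eq.~(\ref{cert}). Suppose that a nonzero entry is a bridge of the bipartite graph of a matrix. Multiply the rows on one side of the bridge by a scalar and the columns on that side by its inverse. This rescales that entry and no other. So the value of a bridge entry is irrelevant to these systems.

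Under the hypothesis of the theorem, $A$ has zero diagonal and each edge of $G$ carries at most one link.

(a) In the graph induced on $B'_{\rho+1}(u)$, every edge that lies on a cycle lies on a fundamental cycle of a breadth-first tree rooted at $u$. Such a cycle is short. An edge on no short cycle is therefore a bridge of every such ball that contains it. Its link is then a bridge of the bipartite graph of the test, and its weight is irrelevant.

(b) Let $X$ be a set of $\tau$ nodes meeting all short cycles. Let $A^\circ$ be $A$ with the rows and columns in $X$ deleted, regarded as a network on the backbone $G-X$. All balls used by the rule for $A^\circ$ are trees. On such a ball the bipartite graph of $A^\circ-\lambda I$ is a forest. Indeed, contracting the diagonal entries gives a subgraph of the tree, without repeated edges.

Consequently the rule applied to $A^\circ$ returns the same set $D^0$ for all nonzero weights. If $w>0$, then $A^\circ-\lambda I$ is also an ordered network with feedback range $w$. The rule applied to it returns the same set $D^1$ for all nonzero weights and all $\lambda\in\mathbb C\setminus\{0\}$. If $w=0$, then $A^\circ-\lambda I$ is invertible for $\lambda\ne0$, and we put $D^1=\emptyset$.

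In either case the rows of $A-\lambda I$ outside $X\cup D^0\cup D^1$ are independent for all nonzero weights and all $\lambda$, even after the columns in $X$ are deleted. So this union is an SSC driver set.

To bound its size, choose the nonzero entries of $W$ to be algebraically independent. Then $\rank A=\nu$ for all heights, and $\rank A^\circ\ge\nu-2\tau$. Choose $\lambda\ne0$ that is not an eigenvalue of any of the finitely many possible matrices $A^\circ$. Theorem~\ref{t1} gives
\[
\E|D^0|\le\E[N-\nu]+\tau+(2w+\varepsilon_\rho)N,\qquad \E|D^1|\le(2w+\varepsilon_\rho)N .
\]
Adding $|X|=\tau$ proves (b). For locally tree-like backbones $\tau=o(N)$ at each fixed $\rho$, so we may let $N\to\infty$ and then $\rho\to\infty$.\hfill$\square$

\emph{Proof of the corollary.} For every nonempty set $Y\subseteq V\setminus D$, some node has exactly one link into $Y$. Otherwise nonzero weights could be chosen so that the rows in $Y$ sum to zero. Hence we can list $V\setminus D$ as $r_1,\dots,r_m$ and find nodes $v_1,\dots,v_m$ such that $v_i$ links to $r_i$ but to no $r_j$ with $j>i$.

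Given a target state, adjust $x_{v_m},\dots,x_{v_1}$ in this order so that each $f_{r_i}(x)$ takes its target value. No adjustment disturbs an earlier one. The inputs then give the nodes in $D$ their target values. Thus every state is reached in one step from some state, and hence in $N$ steps from some state. The network is acyclic, so the state after $N$ steps does not depend on the initial state. The same inputs therefore work from every initial state.\hfill$\square$\\

\noindent{\bf\large Supplementary Note 4: Proof of Theorem~\ref{t3}}\\
The network is now hierarchical, so $M=A$. We take $\rho\ge\Delta$ and $d=\Delta$. For a random backbone, we argue conditionally on it and then average.

Let $A^u$ be $A$ without row and column $u$. Let $a_u=(W_{ru})_{r\ne u}$ and $b_u=(W_{uv})_{v\ne u}$ be the full column and row of $u$. Consider four events, in which $x$ and $y$ must be supported in $B_\rho(u)\setminus\{u\}$:
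\begin{align*}
\alpha_u&:\ \exists x,\ A^ux=a_u; & \beta_u&:\ \exists x,\ A^ux=0,\ b_ux\ne0;\\
\alpha'_u&:\ \exists y,\ yA^u=b_u; & \beta'_u&:\ \exists y,\ yA^u=0,\ ya_u\ne0 .
\end{align*}
None of them depends on $t_u$. The events $\alpha_u$ and $\beta'_u$ are disjoint, and so are $\alpha'_u$ and $\beta_u$. Call $u$ \emph{resolved} if one event of each of these two pairs occurs.

\begin{lemma}\label{sum}
The expected number of unresolved nodes is $O(\Delta N\log^2\!\rho/\rho)$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Use two tests at $u$. The first has $t_u=1$, $\varphi(x)=x_u$ and $Q=V$. It has a witness in $B_\rho(u)$ exactly when $\alpha_u$ occurs. The second has $t_u=0$, $\varphi(x)=(Ax)_u$ and $Q=V\setminus\{u\}$. It has a witness in $B_\rho(u)$ exactly when $\beta_u$ occurs.

Replace every $t_v$ by $t_v+\theta$ modulo $1$, and let $\theta$ run from $0$ to $1$ with the $\xi_v$ fixed. The numbers $h_v$ do not change. We follow the dimension of
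\[
Z=\{x:\ Ax=0,\ x\text{ is supported in }S\}.
\]
It can change in two ways, and almost surely no two changes coincide.

First, a node can become inactive as its height increases. This happens once for each $v$ with $h_v<\xi_v<2h_v$, and it lowers $\dim Z$ by at most one.

Second, a node $u$ can wrap from height $1$ to height $0$. Let $\chi_u$ and $\chi'_u$ indicate that the first test and the second test have a witness supported in $S$, just before and just after this moment respectively. Let $Z^u$ be the space of vectors in the kernel of $A^u$ that are supported in $S\setminus\{u\}$. Before the wrap, row $u$ is zero and
\[
\dim Z=\dim Z^u+\chi_u .
\]
After it, column $u$ is zero and
\[
\dim Z=\dim Z^u-\chi'_u+\one\{\xi_u>h_u\}.
\]

After a full turn the total change is zero. Hence
\[
\sum_u(\chi_u+\chi'_u)\ge\#\{u:\xi_u>2h_u\}.
\]
At the moment when $u$ wraps, the other heights are independent and uniform, and they are independent of the $\xi_v$. Lemma~\ref{screen} and Eqs.~(\ref{cost}) and~(\ref{zeta}) therefore give
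\[
\sum_u[\Prob(\alpha_u)+\Prob(\beta_u)]\ge N-O(\Delta N\log^2\!\rho/\rho).
\]

The transpose of $A$ is the hierarchical network with backbone $W^{\mathsf T}$ and heights $1-t_v$. So the same bound holds for $\alpha'_u$ and $\beta'_u$. By disjointness, the probability that $u$ is unresolved is at most
\[
2-\Prob(\alpha_u)-\Prob(\beta'_u)-\Prob(\alpha'_u)-\Prob(\beta_u).
\]
Summing over $u$ proves the lemma.
\end{proof}

Lemma~\ref{sum} describes a node placed above or below all its neighbors. We next transfer it to a node at its actual height. By transposition it suffices to find a \emph{column certificate} for $v$. This is a vector $x$ with $Ax=0$ and $x_v\ne0$, or a vector $y$ with $yA=e_v^{\mathsf T}$.

For a fixed $A^u$, write $A^\uparrow$ and $A^\downarrow$ for the matrices with $u$ above and below all its neighbors. With $u$ listed last,
\[
A^\uparrow=\begin{pmatrix}A^u&a_u\\0&0\end{pmatrix},\qquad
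A^\downarrow=\begin{pmatrix}A^u&0\\b_u&0\end{pmatrix}.
\]

\begin{lemma}\label{flip}
Let $u$ be resolved. Then $u$ has a column certificate in $A^\uparrow$ supported in $B_\rho(u)$. If $v\ne u$ has a column certificate in $A^\downarrow$ supported in a set $\Omega$, then it has one in $A^\uparrow$ supported in $\Omega\cup B_\rho(u)$.
\end{lemma}

\begin{proof}
For the first claim, use $(x,-1)$ if $\alpha_u$ occurs and a multiple of $(y,0)$ if $\beta'_u$ occurs.

For the second, a kernel vector of $A^\downarrow$ becomes a kernel vector of $A^\uparrow$ when its $u$ coordinate is set to zero. It remains to treat a certificate $(y,y_u)$ with $yA^u+y_ub_u=e_v^{\mathsf T}$.

If $y_u\ne0$ and $\beta_u$ occurs with vector $x$, then $x_v=y_ub_ux\ne0$, and $(x,0)$ is a certificate. Otherwise $y_u=0$ or $\alpha'_u$ occurs. In both cases we obtain $y'$, supported in $\Omega\cup B_\rho(u)$, with $y'A^u=e_v^{\mathsf T}$.

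If $\beta'_u$ occurs, subtract a multiple of its vector from $y'$ to arrange that $y'a_u=0$. Whenever $y'a_u=0$, the vector $(y',0)$ is a certificate. In the remaining case $y'a_u\ne0$ and $\alpha_u$ occurs with some vector $x$. Then $x_v=y'A^ux=y'a_u\ne0$, and $(x,-1)$ is a certificate.
\end{proof}

\emph{Proof of part {\rm(a)}.} Fix integers $k,m\ge1$ and a number $\eta\in(0,1)$. Call $v$ \emph{tame} if $|B_{2k}(v)|\le m$. For $Y\subseteq V$, let $t^Y$ be obtained from $t$ by multiplying the heights in $Y$ by $\eta$. Suppose that $v$ is tame and that:

(i) no path with $k$ edges and increasing heights starts at $v$;

(ii) all heights in $B_k(v)$ exceed $\eta$;

(iii) for every $Y\subseteq B_k(v)$, every $u\in B_k(v)$ is resolved for the heights $t^Y$.

List the nodes reachable from $v$ along increasing paths as $u_1,\dots,u_n=v$, in order of decreasing height. By (i), they and their neighbors lie in $B_k(v)$. Put $Y_i=\{u_1,\dots,u_i\}$, with $Y_0=\emptyset$.

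Every neighbor of $u_i$ that is originally higher than $u_i$ lies in $Y_{i-1}$. By (ii), the node $u_i$ is therefore above all its neighbors in $t^{Y_{i-1}}$, and below all of them in $t^{Y_i}$. No other height differs between these two configurations.

The first claim of Lemma~\ref{flip} gives a column certificate for $v$ at $t^{Y_{n-1}}$. Apply the second claim to $u_{n-1},\dots,u_1$ in turn. This gives a column certificate for $v$ at the original heights, supported in $B_{k+\rho}(v)$.

We now count the exceptional nodes, in expectation. At most $N(2k+1)\Delta^{2k}/m$ nodes are not tame. At most $N\Delta^k/(k+1)!$ nodes violate (i). At most $Nm\eta$ tame nodes violate (ii).

For (iii), the law of $t^Y$ has density at most $\eta^{-|Y|}$ with respect to the law of $t$. A tame node $v$ thus violates (iii) with probability at most
\[
(2/\eta)^m\sum_{u\in B_k(v)}\Prob(u\text{ is unresolved}).
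\]
If $u\in B_k(v)$ for some tame $v$, then $|B_k(u)|\le m$. So each $u$ occurs in at most $m$ of these sums. By Lemma~\ref{sum}, the expected fraction of nodes without a column certificate within distance $k+\rho$ is at most
\[
\frac{\Delta^k}{(k+1)!}+\frac{(2k+1)\Delta^{2k}}m+m\eta+m(2/\eta)^m\,O\!\left(\frac{\Delta\log^2\!\rho}\rho\right).
\]
Choose $k$, $m$, $\eta$ and $\rho$ in this order, so that each term is at most $\delta/4$. Then take $R=k+\rho$.\hfill$\square$

\emph{Proof of part {\rm(b)}.} Suppose that row $v$ lies in the core and that $v$ has a certificate supported in $B_R(v)$. We show that $B_{R+1}(v)$ contains a cycle.

Let the certificate be $x$, with $Ax=e_v$. When leaf removal deletes a column, there are two possibilities. Either the column has no entry in the rows that remain, or it is the only neighbor of a leaf row $r\ne v$. In the second case the equation at $r$ forces the coordinate of $x$ in that column to vanish. By induction, the restriction of $x$ to the core solves the same equations on the core rows. In particular it is nonzero.

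Its support and the core neighbors of its support induce a bipartite subgraph in which every vertex, except possibly row $v$, has degree at least two. A forest with an edge has two leaves, so this subgraph contains a cycle.

If the certificate is $y$, the transposed argument shows that its restriction is a nonzero left kernel vector of the core. Its support and the core neighbors of its support then induce a subgraph of minimum degree at least two. In both cases the bipartite graph of $A$ on $B_{R+1}(v)$ contains a cycle, and hence so does $G$ on that ball.

By part (a), the expected number of core rows is at most $\delta N+o(N)$ for every $\delta>0$. The same holds for columns. Finally, the growth bound gives $\sum_v(\deg v)^2\le N(\Delta^2+\Delta)$. By the Cauchy--Schwarz inequality, the expected number of core links is also $o(N)$.\hfill$\square$\\

\noindent{\bf\large Supplementary Note 5: Proof of Theorem~\ref{t4}}\\
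The ER backbones are locally tree-like and have bounded growth. By Theorem~\ref{t2} and Eq.~(\ref{chain}), the three driver counts differ by $o(N)$ in expectation. A certificate supported in $B_R(v)$ can be rescaled to any nonzero weights when $B_{R+1}(v)$ is a tree (Supplementary Note~3). By Theorem~\ref{t3}, all but $o(N)$ nodes, in expectation, therefore have the same category for all nonzero weights. We may thus assume that the weights are algebraically independent.

A row or column is then a combination of the other rows or columns exactly when some maximum matching misses it. Call such a vertex \emph{missable}. We use the standard recursion~\cite{KS,BLS}: a vertex is missable if and only if none of its neighbors is missable after that vertex is deleted. It holds because a vertex raises the matching number exactly when it can be joined to a neighbor that some maximum matching of the remaining graph misses.

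As $N\to\infty$, each fixed-depth neighborhood in the bipartite graph converges in law to a Poisson tree. A row at height $t$ has column children at the points of a Poisson process of intensity $c$ on $(t,1)$. A column at height $t$ has row children at the points of such a process on $(0,t)$. On this tree the recursion for the probabilities $a$ and $b$ that a row and a column are missable reads
\begin{equation}\label{ab}
a(t)=\exp\Bigl(-c\int_t^1b\Bigr),\qquad b(t)=\exp\Bigl(-c\int_0^ta\Bigr).
\end{equation}
The composition of the two maps is order preserving. Its iterates from $0$ and from $1$ bound the lower and upper limits of the true probabilities. These iterates converge monotonically, and their limits solve Eq.~(\ref{ab}). It suffices to show that the solution is unique.

Any solution satisfies $a'=cab=-b'$ and $a(1)=b(0)=1$. Hence $a+b=1+s$, where $s=a(0)=b(1)$, and $(\log(a/b))'=c(1+s)$. Integrating over $[0,1]$ gives $s^{-2}=e^{c(1+s)}$. So $s=s(c)$, and this determines $a$ and $b$.

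A node is redundant exactly when its row is not missable. Since $\int_0^1a=-c^{-1}\log b(1)=(1+s)/2$, we obtain $n_{\rm r}=(1-s)/2$. A node is critical exactly when it has no incoming link, so $n_{\rm c}=\int_0^1e^{-c(1-t)}dt=(1-e^{-c})/c$.

Finally, $N-\rank A$ counts the columns that are combinations of columns of lower height. Given $t_u=t>0$, column $u$ and the lower columns have entries only in rows below $u$. The node $u$ and the nodes below it form a cascade network with mean degree $ct+o(1)$ and with $u$ on top. The probability that column $u$ is such a combination therefore tends to the value of $b(1)$ for the parameter $ct$, which is $s(ct)$. Integrating over $t$ gives the formula for $n_{\rm D}$.

The inverse function of $s(z)$ is $z=-2\log s/(1+s)$. Hence
\[
\int_0^\infty s(z)\,dz=\int_0^1\frac{-2\log s}{1+s}\,ds=\frac{\pi^2}6 ,
\]
and $s(c)\to0$ as $c\to\infty$. This gives the stated asymptotics.\hfill$\square$

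\end{document}
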